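\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\inedges}{\mathrm{in}}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\SFC}{\mathsf{C}}
\newcommand{\SFP}{\mathsf{P}}
\newcommand{\SFS}{\mathsf{S}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Distributional Computational Graphs:\\ A Short Proof of the Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hallqvist Elias, Selby and Stanley-Marbell bounded the Wasserstein-1 error of a Lipschitz computational graph whose input distributions are quantized and whose intermediate distributions are compressed. We prove their theorem by iterating a single inequality between a vertex and its parents. The proof is self-contained and includes the estimate for the quantizer. It lowers the constant in the compression term from $3$ to $1/2$, which is best possible.
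\end{abstract}

\noindent\textbf{Keywords:} Computational graphs, quantization, Wasserstein distance.\par
\noindent\textbf{MSC (2020):} Primary 60E15; Secondary 65G50.

\section{Introduction}

A numerical program can be drawn as a directed acyclic graph in which each vertex applies a function to the values held by its parents. When the inputs are random, one wants the law of the output. Monte Carlo methods estimate this law by sampling. A deterministic alternative is to replace each input law by one with at most $2^n$ atoms (quantization), to run the program on these finite laws, and to reduce the number of atoms again when it grows too large (compression).

Hallqvist Elias, Selby and Stanley-Marbell \cite[Theorem~1.1]{HSS} bounded the error of this procedure by a sum over the paths of the graph. Theirs is the only earlier proof that we know. It passes through an auxiliary computation that is quantized but not compressed. It then solves one recursion, and a coupled pair of recursions, by expanding over the boundaries of balls around the output vertex, and regroups the resulting sums by paths. The estimate for a single compression is quoted from Bilgin et al.~\cite{BHSS}.

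Both the path sums and the quantizer have older relatives. Error propagation along the paths of a graph is classical in the analysis of rounding \cite{Bauer,Stummel}. The quantizer splits a law repeatedly at its conditional means, as do the martingales of Dubins \cite{Dubins} and Simons \cite{Simons}; see \cite{ZRW,ZL} for convergence rates of the Simons martingale.

This article offers three things:
\begin{enumerate}
\item A proof of the main theorem of \cite{HSS} from one local inequality, with no auxiliary computation, no decomposition of the graph and no regrouping of sums.
\item A short proof of the compression estimate by the Cauchy--Schwarz inequality, so that no result of \cite{HSS} or \cite{BHSS} is assumed.
\item The optimal constant in the compression term, which the proof gives at no extra cost.
\end{enumerate}
Section~\ref{s.def} fixes the definitions, Section~\ref{s.proof} gives the proof, and Section~\ref{s.discussion} compares it with the original.

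\subsection{Main result}

Consider a computational graph with sources $\SFS$, terminal vertex $\Delta$ and Lipschitz functions $f_v$. We write $\SFP(s,\Delta)$ for the set of directed paths from $s$ to $\Delta$, and $\mu^{(n)}$ for the quantization of a law $\mu$ at level $n$. The exact output has law $\mu_\Delta$, and the compressed-and-quantized output has law $\mu_\Delta^{(n),c}$ (Definition~\ref{d.dcg}).

\begin{theorem}\label{t.main}
Let $(G,\CF)$ be a computational graph whose inputs have laws $\mu_s$, $s\in\SFS$, with finite mean. For every $n\geq0$ and every choice of the vertices at which to compress,
\begin{equation}\label{e.main}
W_1(\mu_\Delta,\mu_\Delta^{(n),c})
\leq\sum_{s\in\SFS}\sum_{\gamma\in\SFP(s,\Delta)}
\left(W_1(\mu_s,\mu_s^{(n)})+\frac{|\gamma|}{2^{n+1}}\diam(\supp\mu_s^{(n)})\right)
\prod_{(u,v)\in\gamma}\|f_v\|_\Lip .
\end{equation}
\end{theorem}

\begin{remark}
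Theorem~1.1 of \cite{HSS} is \eqref{e.main} for independent inputs, with the larger coefficient $3|\gamma|/2^n$ in place of $|\gamma|/2^{n+1}$. (The calculation there ends with $3|\gamma|/2^{n+1}$.) It therefore follows from Theorem~\ref{t.main}, in which the inputs may have any joint law.
\end{remark}

\section{Notation and Definitions}\label{s.def}

We write $\BE[X;A]=\BE[X\mathbf 1_A]$. For a bounded random variable $X$, we let $\diam(X)$ be the diameter of the support of its law. Lipschitz constants $\|f\|_\Lip$ refer to the $\ell^1$-norm.

\subsection{Directed acyclic graphs}

Let $G=(V,E)$ be a finite directed acyclic graph. The parents of $v$ form the set $\inedges(v)=\{u:(u,v)\in E\}$, and the vertices without parents form the set $\SFS$ of sources. The set $\SFP(u,v)$ consists of the directed paths from $u$ to $v$; for $u=v$ it contains only the empty path. A path $\gamma$ has $|\gamma|$ edges.

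\subsection{Wasserstein distance}

For laws $\mu,\nu$ on $\BR$ with finite mean, $W_1(\mu,\nu)$ is the infimum of $\BE|U-U'|$ over all pairs of random variables with $U\sim\mu$ and $U'\sim\nu$.

\subsection{Quantization and compression algorithms}

Both operations use the mean-splitting operator $T$ of \cite{BHSS,HSS}. Let $X\sim\mu$ have finite mean $m$. If $n=0$, or if $X$ is almost surely constant, set $T(X,n)=m$. Otherwise the events $\{X<m\}$ and $\{X\geq m\}$ both have positive probability. On each of them, define $T(X,n)$ to be $T(X,n-1)$ computed under the conditional probability given that event. The law of $T(X,n)$ is denoted by $\mu^{(n)}$.

In other words, the line is cut into at most $2^n$ intervals of positive mass, and on each interval $X$ is replaced by its conditional mean. This mean lies in the interval, and also in the convex hull of $\supp\mu$. Hence $T(X,n)=q(X)$ for a nondecreasing function $q$ with finitely many values, and for bounded $X$,
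\begin{equation}\label{e.shrink}
\diam(T(X,n))\leq\diam(X).
\end{equation}

\subsection{Distributional computational graphs}

A \emph{computational graph} $(G,\CF)$ consists of a graph $G$ as above, with a terminal vertex $\Delta\notin\SFS$ that can be reached from every vertex, and a family $\CF$ of Lipschitz functions $f_v:\BR^{\inedges(v)}\to\BR$, $v\notin\SFS$.

\begin{definition}\label{d.dcg}
Fix $n\geq0$, a set $\SFC\subset V\setminus\SFS$ of vertices at which to compress, and integrable inputs $X_s\sim\mu_s$, $s\in\SFS$, on one probability space. Put $Y_s=T(X_s,n)$ for $s\in\SFS$. For $v\notin\SFS$ define recursively
\[
X_v=f_v\big((X_u)_{u\in\inedges(v)}\big),\qquad
Z_v=f_v\big((Y_u)_{u\in\inedges(v)}\big),\qquad
Y_v=\begin{cases}T(Z_v,n),&v\in\SFC,\\ Z_v,&v\notin\SFC.\end{cases}
\]
We denote the law of $X_\Delta$ by $\mu_\Delta$ and the law of $Y_\Delta$ by $\mu_\Delta^{(n),c}$.
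\end{definition}

Each $X_v$ is integrable because the functions are Lipschitz. Each $Y_v$ and $Z_v$ takes finitely many values.

\begin{remark}
In \cite[Definition~2.3]{HSS} a vertex is compressed when its law has more than $2^n$ atoms. This rule depends only on laws, so it selects a deterministic set $\SFC$, whether the atoms are counted with or without the earlier compressions. As in the proof of \cite[Lemma~3.4]{HSS}, compressed values are passed on to later vertices. If they are not passed on, the output is the one obtained with $\SFC\subset\{\Delta\}$, so that reading is covered too.
\end{remark}

\section{Upper Bound for General Computational Graphs}\label{s.proof}

We first prove two lemmas about a single application of $T$. The first is the classical optimality of monotone couplings on the line; see \cite{Vallender}.

\begin{lemma}\label{l.coupling}
If $X\sim\mu$ has finite mean, then $\BE|X-T(X,n)|=W_1(\mu,\mu^{(n)})$.
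\end{lemma}

\begin{proof}
For any $U\sim\mu$ and $U'\sim\mu^{(n)}$,
\[
\BE|U-U'|=\int_\BR\BE\big|\mathbf 1_{\{U\leq x\}}-\mathbf 1_{\{U'\leq x\}}\big|\,\mathrm dx
\geq\int_\BR\big|\mu(-\infty,x]-\mu^{(n)}(-\infty,x]\big|\,\mathrm dx .
\]
Equality holds if, for every $x$, one of the two events contains the other. This is so for $(U,U')=(X,q(X))$, since $q$ is nondecreasing.
\end{proof}

The second lemma gives the bound $(b-a)/2^{n+1}$ of \cite[Theorem~4.2]{BHSS}. To make the induction close, we keep track of the position of the mean. The product $(m-a)(b-m)$ that we use for this is familiar from the Bhatia--Davis bound on the variance \cite{BD}.

\begin{lemma}\label{l.compression}
If $a\leq X\leq b$ almost surely and $m=\BE X$, then for every $n\geq0$,
\[
\BE|X-T(X,n)|\leq\frac{\sqrt{(m-a)(b-m)}}{2^n}\leq\frac{b-a}{2^{n+1}} .
\]
\end{lemma}

\begin{proof}
The second inequality is the arithmetic-geometric mean inequality. We prove the first by induction on $n$, for all $X,a,b$ at once. We may assume that $X$ is not almost surely constant, so that $p=\BP(X<m)\in(0,1)$. Define the nonnegative numbers
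\begin{gather*}
\ell=\BE[X-a;X<m],\qquad r=\BE[b-X;X\geq m],\\
t=\BE[m-X;X<m]=\BE[X-m;X\geq m].
\end{gather*}
Then $\ell+t=p(m-a)$ and $t+r=(1-p)(b-m)$. Since $p(1-p)\leq1/4$,
\[
M:=\sqrt{(\ell+t)(t+r)}\leq\tfrac12\sqrt{(m-a)(b-m)},
\]
and it suffices to bound the error by $2^{1-n}M$.

For $n=0$ the error is $2t\leq2M$. Let $n\geq1$. Given $X<m$, the variable $X$ lies in $[a,m]$, and its mean is at distances $\ell/p$ and $t/p$ from the endpoints. Given $X\geq m$, it lies in $[m,b]$, and the distances are $t/(1-p)$ and $r/(1-p)$. Apply the induction hypothesis to these two conditional laws and add the results with weights $p$ and $1-p$. This gives
\[
\BE|X-T(X,n)|\leq2^{1-n}\big(\sqrt{\ell}\sqrt{t}+\sqrt{t}\sqrt{r}\big)\leq2^{1-n}M,
\]
where the last step is the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Approximation errors}

By Lemma~\ref{l.compression}, one compression costs at most $2^{-n-1}$ times the diameter. The idea of the proof is to charge each vertex for its present error and, in advance, for $k$ compressions still to come.

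\begin{proof}[Proof of Theorem~\ref{t.main}]
For $v\in V$ and integers $k\geq0$, put
\[
\Phi_v(k)=\BE|X_v-Y_v|+\frac{k}{2^{n+1}}\diam(Y_v).
\]
For $v\notin\SFS$ we have
\begin{equation}\label{e.local}
\Phi_v(k)\ \leq\ \BE|X_v-Z_v|+\frac{k+1}{2^{n+1}}\diam(Z_v)
\ \leq\ \|f_v\|_\Lip\sum_{u\in\inedges(v)}\Phi_u(k+1).
\end{equation}
The first inequality is trivial if $v\notin\SFC$. If $v\in\SFC$, it follows from the triangle inequality, Lemma~\ref{l.compression} and \eqref{e.shrink}. The second is the Lipschitz property of $f_v$, used twice: for the random vectors $(X_u)_{u\in\inedges(v)}$ and $(Y_u)_{u\in\inedges(v)}$, and for any two values that the latter takes with positive probability.

Write $L_\gamma=\prod_{(u,w)\in\gamma}\|f_w\|_\Lip$. Induction along a topological order of $G$ now gives
\begin{equation}\label{e.paths}
\Phi_v(k)\leq\sum_{s\in\SFS}\sum_{\gamma\in\SFP(s,v)}L_\gamma\,\Phi_s(k+|\gamma|)
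\qquad\text{for all }v\in V,\ k\geq0.
\end{equation}
Indeed, at a source only the empty path contributes, and \eqref{e.paths} is an equality. At any other vertex $v$, insert the bounds for $\Phi_u(k+1)$ into \eqref{e.local}. Each path from a source to $v$ is, in exactly one way, a path to a parent $u$ followed by the edge $(u,v)$. That edge adds $1$ to $|\gamma|$ and multiplies $L_\gamma$ by $\|f_v\|_\Lip$, which yields \eqref{e.paths} at $v$.

Take $v=\Delta$ and $k=0$. The left side of \eqref{e.paths} is $\BE|X_\Delta-Y_\Delta|\geq W_1(\mu_\Delta,\mu_\Delta^{(n),c})$. By Lemma~\ref{l.coupling}, the right side is that of \eqref{e.main}.
\end{proof}

\begin{remark}[Optimality of the constant]\label{r.sharp}
Fix $n\geq1$ and $0<\theta<1$. Join $n+1$ sources directly to $\Delta$ and let $f_\Delta$ be their sum, so that $\|f_\Delta\|_\Lip=1$. Take independent inputs that are uniform on
\[
\{0,\theta\},\ \{0,1\},\ \{0,2\},\ \{0,4\},\ \dots,\ \{0,2^{n-1}\}.
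\]
Quantization leaves them unchanged. Their sum is uniform on the $2^{n+1}$ points $j$ and $j+\theta$, $0\leq j<2^n$, and we compress it, as the rule of \cite{HSS} requires. By symmetry each split halves a block of consecutive pairs $\{j,j+\theta\}$, so after $n$ rounds each pair is replaced by its midpoint. By Lemma~\ref{l.coupling}, the left side of \eqref{e.main} equals $\theta/2$. The right side equals $(2^n-1+\theta)/2^{n+1}$. Both tend to $1/2$ as $\theta\uparrow1$. Thus for no $n\geq1$ can the coefficient $|\gamma|/2^{n+1}$ be replaced by $c|\gamma|/2^n$ with $c<1/2$.
\end{remark}

\section{Discussion}\label{s.discussion}

Two ideas above come from the proof of \cite[Lemma~3.4]{HSS}: splitting the error at a vertex into an inherited part and a compression part, and adding a multiple of the diameter to the error. There the multiple is fixed, corresponding to $k=1$. The recursion then leaves a remainder at every step, and these remainders have to be propagated and summed separately. Letting $k$ vary absorbs the remainder into the shift $k\mapsto k+1$, which also explains the factor $|\gamma|$. In this way \eqref{e.local} and its iteration replace Lemmas~3.1--3.4 of \cite{HSS}.

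The other change is to compare the exact and compressed computations directly. Besides saving a step, this avoids bounding the diameter at a vertex of the compressed computation by its diameter in the uncompressed one. That bound is used in the proof of \cite[Lemma~3.4]{HSS}, and it can fail once compressed values are passed on. For example, take $n=1$, add two independent fair bits, and output the distance from the sum to the nearest integer. Without compression the output is $0$. The compressed sum takes the values $0$ and $4/3$, so with compression the output has diameter $1/3$.

Lemmas~\ref{l.coupling} and~\ref{l.compression} supply the two facts about the quantizer that \cite{HSS} takes from \cite{BHSS}. Our attributions to \cite{BHSS} follow the account in \cite{HSS}. We have not compared our proof of Lemma~\ref{l.compression} with the one in \cite{BHSS}, and we claim no priority for it.

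\subsection{Future work}

The argument needs globally Lipschitz functions. The extension to the Euler--Maruyama scheme in \cite[Theorem~1.2]{HSS} is a separate result outside this setting, and we have not treated it. It would also be of interest to determine the exact worst-case dependence on the path length, since the example of Remark~\ref{r.sharp} uses only paths of length one.

\end{document}
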